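\documentclass[runningheads,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Ops}{\mathcal{O}}
\newcommand{\muTL}{\mu\mathrm{TL}}
\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\Nx}{\mathrm{X}}
\newcommand{\Ys}{\mathrm{Y}}
\newcommand{\Gl}{\mathrm{G}}
\newcommand{\Un}{\mathbin{\mathrm{U}}}
\newcommand{\Si}{\mathbin{\mathrm{S}}}
\newcommand{\nn}{\mathsf{n}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\pfx}{\mathrm{pfx}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\sel}{\mathit{sel}}
\newcommand{\fin}{\mathit{end}}
\newcommand{\opt}{\operatorname{opt}}

\title{Temporal Fixpoints, Past Operators and Propositional Schemata: a Dichotomy for Lasso-Preserving Translations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Temporal Fixpoints, Past Operators and Propositional Schemata}
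\institute{}

\begin{document}
\maketitle

\begin{abstract}
Aravantinos, Caferra and Peltier translated LTL into sequential propositional schemata in polynomial time, with a bijection between the lasso models of the formula and the models of the schema. We determine when this extends to the linear-time $\mu$-calculus with a finite set of regular past operators, applied to closed formulae. Let $N$ be the number of distinct subformulae. If no operator counts modulo an integer, in a precise and decidable sense, there is a polynomial bijective translation. Otherwise lasso-preserving schemata have size $2^{\Theta(N)}$ in the worst case. For the operators \emph{yesterday} and \emph{since}, the number of bits that our schemata pass from one index to the next is optimal in the worst case, up to a constant factor.
\end{abstract}

\section{Introduction}

Linear Temporal Logic (LTL) \cite{Pnu77} describes infinite sequences of states. \emph{Propositional schemata} \cite{ACP09} describe finite sequences of unbounded length, by means of indexed propositions such as $p_{\ii+1}$ and iterations such as $\bigwedge_{\ii=0}^{\nn-1}s$. Aravantinos, Caferra and Peltier \cite{ACP11} proved that LTL and the class of \emph{sequential} propositional schemata (SPS) translate into each other in polynomial time, when numbers are written in unary. Their translations preserve more than satisfiability. A \emph{lasso} is a finite prefix followed by a loop that is repeated forever. The lassos satisfying an LTL formula are in bijection with the models of the associated schema, and the parameter $\nn$ is the last position of the lasso.

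They suggest extending this study to more expressive logics, in particular to past operators and to monadic second order properties. Two difficulties appear. First, a formula with nested least and greatest fixpoints is justified by a winning strategy in a parity game. There are usually many such strategies, whereas a bijection requires a single witness that can be checked locally. Second, a past formula may take different values on successive passes through the loop, whereas the schema sees the loop only once.

We consider the logic $\muTL(\Ops)$. It is the linear-time $\mu$-calculus (see \cite{Var88}), which defines all $\omega$-regular properties, enriched with a fixed finite set $\Ops$ of past operators given by finite automata. Fixpoints may alternate freely and need not be guarded. The arguments of past operators must be closed. A formula is measured by its number $N$ of distinct subformulae, its past depth $d$, and the size $\kappa$ of its largest set of mutually recursive subformulae. A schema is measured by its size and by its \emph{width}, which bounds the number of bits passed from one index to the next. We single out a decidable property of past operators, called \emph{counting}, and prove the following.
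\begin{itemize}
\item If no operator of $\Ops$ counts, every closed formula has a bijective translation into an SPS of size $(d+1)N\kappa^{O(1)}$ and width $O(N(d+\log\kappa))$, computable in polynomial time (Theorem~\ref{thm:upper}). For LTL we have $d=0$ and $\kappa\le5$, so the linear bound of \cite{ACP11} is a special case.
\item When $\Ops$ consists of \emph{yesterday} and \emph{since}, this width is asymptotically optimal in all three parameters, even among lasso-preserving translations that are not bijective (Theorem~\ref{thm:width}).
\item If some operator of $\Ops$ counts, lasso-preserving translations into SPS have size $2^{\Theta(N)}$ in the worst case. The lower bound already holds for LTL with that single operator (Theorems~\ref{thm:upper} and~\ref{thm:exp}).
\end{itemize}

Reading lassos as finite words goes back to \cite{CNP94}. The closest constructions come from bounded model checking. Propositional encodings were given for the linear-time $\mu$-calculus in \cite{JJLR05}, and for weak alternating automata in \cite{HJK06}, where the largest component also serves as a parameter. For LTL with \emph{yesterday} and \emph{since}, truth values become periodic after $d$ passes through the loop \cite{LMS02,BC03}. The resulting technique of \emph{virtual unrolling} gives encodings that are linear in the length of the lasso and quadratic in the formula \cite{BHJ06}. We reuse this technique, and for that fragment our upper bound is in substance theirs. Unambiguous automata of singly exponential size are obtained from weak alternating automata in \cite{LSV23}, and families of unambiguous finite automata are obtained from LTL in \cite{BKS26}. The contributions of the present paper are the classification of all regular past operators and the matching bounds on width. Further borrowed ideas are credited where they are used.

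Section~\ref{sec:def} defines the two formalisms. Section~\ref{sec:int} relates their interpretations and studies past operators on lassos. Section~\ref{sec:games} shows how to certify the winners of a parity game locally and in only one way. The translation is given in Section~\ref{sec:trans} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:disc} discusses the hypotheses, and Section~\ref{sec:concl} concludes.

\section{Definitions and notations}\label{sec:def}

We write $\phi,\psi,\chi$ for temporal formulae and $s$ for schemata. The symbols $\nn,\ii$ are arithmetic variables, while $n,i,t$ are natural numbers. An \emph{interpretation} $\sigma$ assigns to each $t\in\mathbb N$ a set $\sigma(t)$ of propositional variables. A sequence $(x_t)$ is \emph{$P$-periodic from $t_0$} if $x_{t+P}=x_t$ for all $t\ge t_0$. Logarithms are in base~$2$. Constants in asymptotic notation may depend on $\Ops$.

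\subsection{Temporal logic}

\begin{definition}
A \emph{past operator} of arity $r$ is a regular language $K$ of nonempty words over $\{0,1\}^r$. For a finite set $\Ops$ of past operators, the formulae $\phi$ and the \emph{atoms} $\alpha$ of $\muTL(\Ops)$ are given by
\begin{align*}
\phi&::=\alpha\mid\neg\alpha\mid Z\mid\phi\wedge\phi\mid\phi\vee\phi\mid\Nx\phi\mid\mu Z.\phi\mid\nu Z.\phi,\\
\alpha&::=\top\mid p\mid K(\psi_1,\dots,\psi_r),
\end{align*}
where $K\in\Ops$ and the $\psi_i$ are \emph{closed}, i.e.\ have no free fixpoint variable. A \emph{literal} is an atom or a negated atom.
\end{definition}

The \emph{past atom} $K(\psi_1,\dots,\psi_r)$ holds at time $t$ iff $a_0\cdots a_t\in K$, where $a_j$ is the vector of truth values of $\psi_1,\dots,\psi_r$ at time $j$. The other connectives have their usual meaning, and $\sigma\models\phi$ means that $\phi$ holds at time~$0$. We fix a complete deterministic automaton for each $K\in\Ops$, and write $q\cdot v$ for the state reached from $q$ by reading $v$.

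We assume that each fixpoint variable $Z$ has exactly one \emph{binder} $\mu Z.\psi$ or $\nu Z.\psi$, which may occur several times. The negation of a closed formula stands for its dual, written with a second copy of the fixpoint variables. Eliminating all such negations at most doubles the number of distinct subformulae. We put $\psi\Un\chi=\mu Z.(\chi\vee(\psi\wedge\Nx Z))$ with $Z$ fresh, and $\Gl\psi=\neg(\top\Un\neg\psi)$. The fragment built with Boolean connectives, $\Nx$, $\mathrm U$ and $\Ops$ is $\LTL(\Ops)$.

\begin{example}
\emph{Yesterday} and \emph{since} are past operators. The formula $\Ys\psi$ holds at $t$ iff $t>0$ and $\psi$ holds at $t-1$. The formula $\psi\Si\chi$ holds at $t$ iff $\chi$ holds at some $t'\le t$ and $\psi$ holds at $t'+1,\dots,t$. Another past operator is $\mathrm{Odd}$, where $\mathrm{Odd}(\psi)$ says that $\psi$ has held an odd number of times so far.
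\end{example}

\begin{definition}
The \emph{dependency graph} of a closed formula $\phi$ has the set $\Sub(\phi)$ of subformulae as vertices. Its edges lead from each formula to its immediate subformulae, and from each fixpoint variable to its binder. A \emph{component} is a strongly connected component of this graph.

The \emph{size} of $\phi$ is $N=|\Sub(\phi)|$. Its \emph{past depth} $d$ is the maximal nesting of past operators. Its \emph{component size} $\kappa$ is the least integer $\ge2$ that bounds the cardinalities of all components.
\end{definition}

A path from a closed formula meets only subformulae of that formula. Hence every literal is alone in its component, and a path contains at most $d$ past atoms. The components that are not literals are called \emph{game components}. An \emph{induction on components} treats a component after all the others that are reachable from it; we call these \emph{lower}. In $\LTL(\Ops)$ we have $\kappa\le5$.

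\subsection{Parity games}

A \emph{parity game} is a directed graph in which each vertex has at least one successor, an owner in $\{0,1\}$, and a priority taken from a finite subset of $\mathbb N$. The owner of the current vertex chooses the next one. Player $x$ wins a play iff the largest priority seen infinitely often is congruent to $x$ modulo~$2$. Each vertex is won by exactly one player, and each player has a positional strategy that wins from all the vertices that this player wins \cite{EJ91,Zie98}.

The \emph{evaluation game} of $\phi$ on $\sigma$ has vertex set $\Sub(\phi)\times\mathbb N$. From a disjunction Player~0, and from a conjunction Player~1, moves to an operand at the same time. The remaining vertices belong to Player~0 and have one successor. A binder leads to its body and a variable to its binder, at the same time. The vertex $(\Nx\psi,t)$ leads to $(\psi,t+1)$. A literal has a self-loop, with priority $0$ if it is true and $1$ if it is false. In each component $C$, number the variables $1,2,\dots$ by increasing length of their binders. The $i$-th variable has priority $2i$ if it is bound by $\nu$ and $2i+1$ if it is bound by $\mu$. This is at most $|C|+1$. All other priorities are $0$.

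\begin{theorem}[\cite{EJ91,Wil01}]\label{thm:eval}
A closed subformula $\psi$ of $\phi$ holds at time $t$ iff Player~0 wins the evaluation game from $(\psi,t)$.
\end{theorem}

Past atoms play the role of ordinary propositions in this statement. We write $T$ for the set of vertices won by Player~0, and $T_t=\{\psi\mid(\psi,t)\in T\}$.

\begin{definition}
Let $U$ and $M$ be sets of vertices of a game $G$. The game $G[U,M]$ consists of $U$ and two \emph{sinks}, which have self-loops and priorities $0$ and $1$. An edge leaving $U$ is redirected to the first sink if its target is in $M$, and to the second otherwise. The set $M$ is \emph{correct on $U$} if $M\cap U$ is the set of vertices of $U$ that Player~0 wins in $G[U,M]$.
\end{definition}

The set of vertices won by Player~0 in $G$ is correct on every $U$. Indeed, a player who follows a winning strategy only visits vertices won by that player.

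\subsection{Schemata}

\begin{definition}[\cite{ACP11}]
A \emph{sequential propositional schema} (SPS) is a Boolean combination of indexed propositions $p_j$ and $p_{\nn+j}$, with $j\in\mathbb N$, and of \emph{iterations} $\bigwedge_{\ii=0}^{\nn-1}s'$, where $s'$ is a Boolean combination of indexed propositions $p_{\ii+j}$. The \emph{instance} $\langle s\rangle_n$ is the propositional formula obtained by setting $\nn=n$ and expanding the iterations. A \emph{model} of $s$ is a pair $(\sigma,n)$ such that $\langle s\rangle_n$ is true when $p_t$ is read as $p\in\sigma(t)$.
\end{definition}

We abbreviate $\bigwedge_{\ii=0}^{\nn-1}s'\wedge s'[\nn/\ii]$ by $\bigwedge_{\ii=0}^{\nn}s'$. The \emph{size} of an SPS is its number of symbols. Numbers are written in unary, and a variable is one symbol.

\begin{definition}
For a variable $p$, let $o(p)$ be the largest $j$ such that $p_{\ii+j}$ occurs in $s$, or $0$ if there is none. The \emph{width} of $s$ is the sum of $\sum_po(p)$, the number of iterations, and the number of distinct propositions $p_j$ with constant index.
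\end{definition}

The width is at most the size.

\section{Translating interpretations}\label{sec:int}

\subsection{From lassos to schemata}

A \emph{lasso} consists of numbers $k\le n$ and letters $\sigma(0),\dots,\sigma(n)$ over the variables of $\phi$. Its \emph{period} is $l=n-k+1$, and it denotes the extension of $\sigma$ that is $l$-periodic from $k$. As in \cite{ACP11}, the numbers $k$ and $l$ are part of the data. The positions $k,\dots,n$ form the \emph{loop}, and the successive passes through the loop are the \emph{rounds} $1,2,\dots$ A lasso gives a value to $p_t$ for each variable $p$ of $\phi$ and each $t\le n$. It also gives a value to $\pfx_t$ for $t\le n$, where $\pfx$ is a fresh variable: $\pfx_t$ is true iff $t<k$.

\begin{definition}
An \emph{expansion} of a lasso for an SPS $s$ is an assignment to the remaining indexed variables of $\langle s\rangle_n$ that makes this formula true. The schema $s$ \emph{represents} $\phi$ if:
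\begin{itemize}
\item in every model $(\sigma,n)$ of $s$, the values of $\pfx_0,\dots,\pfx_n$ are those of a lasso;
\item a lasso has an expansion iff it satisfies $\phi$.
\end{itemize}
It represents $\phi$ \emph{bijectively} if moreover no lasso has two expansions. A translation is \emph{lasso-preserving} if it maps each formula to an SPS representing it.
\end{definition}

In these terms, the result that we extend reads as follows.

\begin{theorem}[{\cite[Sections 4 and 5]{ACP11}}]\label{thm:acp}
From an LTL formula one can compute in polynomial time an SPS of linear size that represents it bijectively. From an SPS one can compute in polynomial time an LTL formula whose models are in bijection with those of the SPS.
\end{theorem}

We shall describe our schemata by circuits. Let $a_t$ be the vector of values that a lasso gives to the variables at index $t$, including $\pfx$. Let $\Gamma(a,y^-,y,y^+,z)$ be a Boolean circuit in which $y^-,y,y^+$ have $b$ bits each. A \emph{run} of $\Gamma$ on $a_0\cdots a_n$ consists of \emph{registers} $y_t$ and \emph{scratch values} $z_t$, for $0\le t\le n$, such that $\Gamma(a_t,y_{t-1},y_t,y_{t+1},z_t)=1$ for all these $t$. Here $y_{-1}=y_{n+1}=0^b$.

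\begin{proposition}\label{prop:circuit}
From $\Gamma$ one can compute in polynomial time an SPS of size $O(|\Gamma|+b)$ and width at most $3b+1$ with the following property. For all $a_0\cdots a_n$, the satisfying assignments to the other variables of its $n$-th instance are in bijection with the runs of $\Gamma$.
\end{proposition}

\begin{proof}
Introduce variables $r^1,\dots,r^b$ that store $y_t$ at index $t+1$, variables for the bits of $z$, and one variable for each gate. Let $s'$ state that each gate variable has, at index $\ii$, the value computed from its inputs, and that the output gate is true. The circuit inputs are read as $a_\ii,r_\ii,r_{\ii+1},r_{\ii+2},z_\ii$; add tautologies so that all of them occur. Take
\[
\bigwedge_{j=1}^{b}(\neg r^j_0\wedge\neg r^j_{\nn+2})\ \wedge\ \bigwedge_{\ii=0}^{\nn}s',
\]
where the first conjunction is written out. A run determines the gate variables uniquely. The width comes from one iteration, $b$ constant indices, and $o(r^j)=2$.\qed
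\end{proof}

\subsection{Past operators on lassos}

\begin{definition}\label{def:count}
A past operator $K$ \emph{counts} if there are nonempty words $u,v_0,v_1$ with $|v_0|=|v_1|$, and a nonconstant sequence $\beta:\mathbb N\to\{0,1\}$ that is periodic from $0$, such that for all $i\ge0$ and $b_1,\dots,b_i\in\{0,1\}$,
\[
u\,v_{b_1}\cdots v_{b_i}\in K\quad\text{iff}\quad\beta(b_1+\dots+b_i)=1 .
\]
\end{definition}

\begin{example}
$\mathrm{Odd}$ counts. A star-free operator, such as $\Ys$ or $\mathrm S$, does not, because the membership of $uv_1^i$ is eventually constant in $i$. The operator ``the current time is even'' does not count, because $|v_0|=|v_1|$. Neither does ``$\chi$ holds now for the first time, and $\mathrm{Odd}(\psi)$ holds'', which is true at most once. So an operator whose automaton contains a modular counter need not count.
\end{example}

We use the standard notion of stability (see \cite{Str94}). The sets of maps on the states of an automaton form a finite semigroup, so the set of maps induced by single letters has an idempotent power. Hence there is $e\ge1$ such that the words of length $je$ induce the same set of maps for all $j\ge1$. We fix one $e$ that works for all the automata of $\Ops$, and a bound $c$ on their numbers of states.

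A \emph{mixed cycle} consists of a reachable state $q$ and a word $v$ such that $|v|$ is a positive multiple of $e$, $q\cdot v^g=q$ for some $g\ge1$, and the states $q\cdot v^i$ include an accepting and a rejecting one.

\begin{lemma}\label{lem:mixed}
An operator counts iff its automaton has a mixed cycle. This property is decidable.
\end{lemma}

\begin{proof}
Given a mixed cycle, let $u$ be a nonempty word leading to $q$, let $v_1=v$, and let $v_0$ be a word of length $|v|$ that induces the same map as $v^g$. Then $v_0$ fixes every state $q\cdot v^i$. So Definition~\ref{def:count} holds with $\beta(i)=1$ iff $q\cdot v^i$ is accepting.

Conversely, suppose that $K$ counts, and put $v=v_1v_0^{e-1}$. Then $uv^i\in K$ iff $\beta(i)=1$. The state reached by $uv^c$ lies on a cycle of $v$, and this cycle is mixed.

Finally, the word of a mixed cycle can always be replaced by one of length $e$, so there are finitely many cases to test.\qed
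\end{proof}

\begin{definition}
A closed formula \emph{settles with} $(D,E)$, where $D\ge0$ and $E\ge1$, if on every lasso the sequence $(T_t)$ is $El$-periodic from $k+Dl$.
\end{definition}

\begin{proposition}\label{prop:settle}
Every closed formula of past depth $d$ settles with $(cd(c!)^d,(c!)^d)$. If no operator of $\Ops$ counts, it settles with $(cde,e)$.
\end{proposition}

\begin{proof}
Call a subformula $\psi$ $P$-periodic from $t_0$ if the truth value of $\psi\in T_t$ is. The atoms $\top$ and $p$ are $l$-periodic from $k$, and negating an atom preserves periodicity.

Let $C$ be a game component whose successors outside $C$ are $P$-periodic from $t_0$, and let $G$ be the evaluation game. For $t\ge t_0$, the games $G[C\times[t,\infty),T]$ and $G[C\times[t+P,\infty),T]$ are isomorphic by a shift. As $T$ is correct on both sets, the members of $C$ are $P$-periodic from $t_0$.

Now let $\alpha$ be a past atom whose arguments are $P$-periodic from $t_0$. Let $a_j$ be their vector of values at time $j$, and let $q_j$ be the state reached by $a_0\cdots a_j$. Fix $t\ge t_0+cP$ and put $v=a_{t+1}\cdots a_{t+P}$. Then $q_t=q_{t-cP}\cdot v^c$, so $q_t$ lies on a cycle of $v$, of length at most $c$. Thus $q_{t+c!P}=q_t$, and $\alpha$ is $c!P$-periodic from $t_0+cP$. If the operator does not count and $e$ divides $P$, the cycle is not mixed. Then $q_t$ and $q_{t+P}=q_t\cdot v$ are both accepting or both rejecting, and $\alpha$ is $P$-periodic from $t_0+cP$.

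We conclude by induction on components. Suppose that the paths from $\psi$ contain at most $j\le d$ past atoms. Then $\psi$ is $(c!)^jl$-periodic from $k+cj(c!)^dl$. If no operator counts, it is $el$-periodic from $k+cjel$.\qed
\end{proof}

\section{Embedding parity games in SPS}\label{sec:games}

This section provides the tool that handles fixpoints. Jurdzi\'nski \cite{Jur98} obtained unique certificates for parity games from the values of discounted games. The length of those values grows with the game, so they do not fit in a register. We use instead potentials as in energy games \cite{BCD11}. The weights are chosen so that two paths are compared by the most relevant vertex on which they differ, as in \cite{VJ00}. The potentials themselves never have to be stored.

\subsection{A unique certificate}

Consider a finite game with vertex set $V$. Fix a linear order $\prec$ on $V$ in which vertices of smaller priority come first, and let $\rho(v)$ be the rank of $v$ in this order.

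A labelling $\lambda:V\to\{0,1\}$ is \emph{closed} if every vertex $v$ owned by Player $\lambda(v)$ has a successor with the same label, and every other vertex has only such successors. For closed $\lambda$, let $A(v)$ be the nonempty set of successors of $v$ with label $\lambda(v)$. Let $\opt_v$ be $\min$ if $v$ is owned by $\lambda(v)$, and $\max$ otherwise. The \emph{weight} of $v$ is
\[
w(v)=\begin{cases}-2^{\rho(v)}&\text{if the priority of $v$ is congruent to $\lambda(v)$ modulo $2$,}\\ +2^{\rho(v)}&\text{otherwise.}\end{cases}
\]
The total weight of a nonempty set of vertices is nonzero, and has the sign of the weight of its $\prec$-largest element. A \emph{potential} for $\lambda$ is a map $f:V\to\mathbb Z$ such that, for all $v$,
\begin{equation}\label{eq:pot}
f(v)=w(v)+\max\bigl(0,\ \opt_v\{f(u)\mid u\in A(v)\}\bigr).
\end{equation}

\begin{lemma}\label{lem:pot}
The labelling that maps each vertex to its winner is closed and has exactly one potential. No other closed labelling has a potential.
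\end{lemma}

\begin{proof}
Suppose that $\lambda$ is closed and has a potential $f$. At each vertex $v\in\lambda^{-1}(x)$ owned by Player $x$, let this player choose an element of $A(v)$ that minimises $f$. Plays from $\lambda^{-1}(x)$ then stay in this set, and each edge $v\to u$ that they use satisfies $f(v)\ge w(v)+f(u)$. A simple cycle of such edges has weight at most $0$, hence negative, so its largest priority has parity $x$. The largest priority seen infinitely often in a play is the largest priority of one of these cycles. Therefore $x$ wins from $\lambda^{-1}(x)$, and $\lambda$ gives the winners.

Now let $\lambda$ give the winners. It is clearly closed. Fix positional winning strategies for both players, and at each $v$ owned by $\lambda(v)$ keep only the chosen edge. In the remaining graph all edges preserve $\lambda$, and all simple cycles have negative weight. So the nonempty finite paths from $v$ have a maximal weight $g(v)$. Let $\Phi$ be the operator defined by the right-hand side of \eqref{eq:pot}. We have $g(v)=w(v)+\max(0,\max_ug(u))$, where $u$ ranges over the remaining successors of $v$, so $\Phi(g)\le g$. The operator $\Phi$ is monotone and its values are bounded below by $w$. Hence the decreasing sequence of integer vectors $\Phi^i(g)$ reaches a potential.

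Finally, let $f$ and $g$ be potentials with $\Delta=\max_v(f(v)-g(v))>0$, and let $v$ attain this maximum. Since $f(v)>g(v)\ge w(v)$, we have $f(v)=w(v)+\opt_v\{f(u)\mid u\in A(v)\}$. Choose $u\in A(v)$ minimising $g$ if $\opt_v=\min$, and maximising $f$ otherwise. In both cases
\[
f(v)\le w(v)+f(u)\qquad\text{and}\qquad g(v)\ge w(v)+g(u).
\]
Thus $\Delta\le f(u)-g(u)\le\Delta$. So $u$ also attains the maximum, and $f(v)=w(v)+f(u)$. Repeating this step yields a simple cycle of weight $0$, which is impossible. Hence $f\le g$ for any two potentials, and they are equal by symmetry.\qed
\end{proof}

Let $\lambda$ be closed, and let $\theta$ map each $v$ into $A(v)\cup\{*\}$, where $*$ is a new symbol. Suppose that $\theta$ has no cycle. Write $\Pi(v)$ for the set of vertices on the path $v,\theta(v),\theta^2(v),\dots$, which ends in $*$, and put $\Pi(*)=\emptyset$. Let $f_\theta(v)$ be the total weight of $\Pi(v)$.

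Distinct $u,u'\in V\cup\{*\}$ have distinct sets $\Pi(u),\Pi(u')$. We call the $\prec$-largest element $z$ of their symmetric difference the \emph{separator} of $u$ and $u'$. Then
\begin{equation}\label{eq:sep}
\text{if $z\in\Pi(u)$, then $f_\theta(u)-f_\theta(u')$ is nonzero and has the sign of $w(z)$.}
\end{equation}
In particular a single element $u_v\in A(v)$ attains $\opt_v\{f_\theta(u)\mid u\in A(v)\}$.

\begin{definition}
Such a pair $(\lambda,\theta)$ is a \emph{certificate} if it is \emph{optimal} at every vertex $v$, that is, $\theta(v)=u_v$ when $f_\theta(u_v)>0$, and $\theta(v)=*$ otherwise.
\end{definition}

\begin{corollary}\label{cor:cert}
There is exactly one certificate, and its labelling gives the winners.
\end{corollary}

\begin{proof}
If $(\lambda,\theta)$ is a certificate, then $f_\theta$ is a potential. Lemma~\ref{lem:pot} determines $\lambda$ and $f_\theta$, and optimality determines $\theta$. Conversely, take the potential $f$ and put $f(*)=0$. Let $\theta(v)$ attain the optimum in \eqref{eq:pot} if this optimum is positive, and let $\theta(v)=*$ otherwise. Then $f(v)=w(v)+f(\theta(v))$, so a cycle of $\theta$ would have weight $0$. Hence $\theta$ has no cycle, $f_\theta=f$, and $(\lambda,\theta)$ is a certificate.\qed
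\end{proof}

\subsection{Checking the certificate locally}

An \emph{$m$-layered game}, with $m\ge2$, has layers $V_t=\{1,\dots,m\}\times\{t\}$ for $0\le t\le n$. Its priorities are less than $m$. Each edge stays in a layer or joins two adjacent layers, in either direction. We write $G_t$ for the list of owners, priorities and outgoing edges of the vertices of $V_t$, where targets are given relative to $t$. The notations $V_{<t}$, $V_{\ge t}$, etc.\ denote unions of layers.

The next proof summarises the part of a game that lies on one side of a layer. Summaries of this general kind are familiar from games of bounded tree-width \cite{Obd03}.

\begin{lemma}\label{lem:local}
There are a length $b_m=O(m\log m)$ and a test $\mathrm{Ok}$, computable in time $m^{O(1)}$, with the following property. For every $m$-layered game, exactly one sequence $\gamma_0,\dots,\gamma_n\in\{0,1\}^{b_m}$ satisfies $\mathrm{Ok}(G_t,\gamma_{t-1},\gamma_t,\gamma_{t+1})$ for all $0\le t\le n$, where $\gamma_{-1}$ and $\gamma_{n+1}$ are a blank symbol. In this sequence, the first $m$ bits of $\gamma_t$ are the winners of the vertices of $V_t$.
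\end{lemma}

\begin{proof}
Let $<$ order the vertices by layer and then by index. Let $\prec$ order them by priority and then by $<$. The string $\gamma_t$ contains $\lambda$ and $\theta$ on $V_t$, a left summary $\Lambda_t$ and a right summary $\Lambda'_t$.

\smallskip\noindent\emph{Summaries.}
As long as $\theta$ has no cycle inside $V_{<t}$, we define a set $B_t$ with $V_{t-1}\subseteq B_t\subseteq V_{<t}$, starting with $B_0=\emptyset$. The \emph{link} of $v\in B_t$ is the first element after $v$ on its $\theta$-path that lies in $B_t\cup V_t\cup\{*\}$. The summary $\Lambda_t$ lists the elements of $B_t$ in the order $<$, with their priorities, labels and links. A link is given by a rank in the list, an index in $V_t$, or $*$. Layer numbers are not stored; for $t>0$ the last $m$ entries are the vertices of $V_{t-1}$.

The \emph{left step} computes $\Lambda_{t+1}$ from $\Lambda_t$, $G_t$ and the values of $\lambda,\theta$ on $V_t$. Form the graph in which the elements of $B_t$ point to their links and those of $V_t$ to their images under $\theta$. It has a cycle iff $\theta$ has a cycle inside $V_{\le t}$, and in that case the step fails. Otherwise, for $v\in V_t$, let $Q(v)$ be the set of vertices on the $\theta$-path from $v$ before it first leaves $V_{\le t}$. The \emph{trace} of $z\in B_t\cup V_t$ is $\{v\in V_t\mid z\in Q(v)\}$. Let $B_{t+1}$ consist of $V_t$ and, for each nonempty trace, the $\prec$-largest element of $B_t\cup V_t$ with that trace. The traces and the new links can be read from the graph just formed.

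If the traces of $z$ and $z'$ share an element $v$, then both lie on $Q(v)$, say $z$ first. Every set $Q(v')$ that contains $z$ then contains $z'$. So any two traces are disjoint or nested, and there are at most $2m-1$ nonempty ones. Hence $|B_{t+1}|<3m$, and a summary takes $O(m\log m)$ bits.

The sets $B'_t$, with $V_{t+1}\subseteq B'_t\subseteq V_{>t}$, and the summaries $\Lambda'_t$ are defined symmetrically by \emph{right steps} starting from $B'_n=\emptyset$. They use the same orders $<$ and $\prec$.

\smallskip\noindent\emph{Separators are kept.}
Suppose that $\theta$ has no cycle. We claim that if the separator of $u,u'\in V_{\ge t-1}\cup\{*\}$ lies in $V_{<t}$, then it lies in $B_t$. This is trivial for $t=0$. For the step from $t$ to $t+1$, let $u,u'\in V_{\ge t}\cup\{*\}$ have separator $z\in V_{\le t}$, say $z\in\Pi(u)\setminus\Pi(u')$. By induction $z\in B_t\cup V_t$. On a path starting in $V_{\ge t}$, every maximal stretch inside $V_{\le t}$ begins in $V_t$. So $\Pi(u)\cap V_{\le t}$ and $\Pi(u')\cap V_{\le t}$ are unions of sets $Q(v)$. It follows that $z$ has a nonempty trace, and that every vertex with the same trace lies in $\Pi(u)\setminus\Pi(u')$. Being the separator, $z$ is the largest of these vertices, so $z\in B_{t+1}$. This proves the claim.

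By the claim and its mirror image, the separator of two elements of $V_{t-1}\cup V_t\cup V_{t+1}\cup\{*\}$ lies in $F_t=B_t\cup V_t\cup B'_t$. The string $\gamma_t$ determines the order $\prec$ on $F_t$ and the signs of the weights there. By following links and $\theta$, it also determines $\Pi(u)\cap F_t$ for each $u\in F_t$. By \eqref{eq:sep}, optimality at the vertices of $V_t$ can therefore be decided from $G_t$ and $\gamma_t$ in polynomial time.

\smallskip\noindent\emph{The test.}
Fix an injective encoding of the contents of $\gamma_t$ by $b_m$ bits, beginning with $\lambda$. The test $\mathrm{Ok}$ checks that:
\begin{enumerate}
\item $\gamma_t$ is a valid code, $\lambda$ is closed at the vertices of $V_t$, and $\theta(v)\in A(v)\cup\{*\}$ for $v\in V_t$;
\item $\Lambda_t$ is empty if $t=0$, the left step at $t$ succeeds, and it yields $\Lambda_{t+1}$ if $t<n$;
\item the symmetric conditions hold for the right summaries;
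\item optimality holds at the vertices of $V_t$, as computed above.
\end{enumerate}
The first three conditions hold for all $t$ iff $\lambda$ is closed, $\theta$ is an acyclic map of the required form, and all summaries are the ones determined by $(\lambda,\theta)$. The last condition then holds for all $t$ iff $(\lambda,\theta)$ is a certificate. Corollary~\ref{cor:cert} concludes.\qed
\end{proof}

\section{Embedding $\muTL(\Ops)$ in SPS}\label{sec:trans}

\subsection{The $\lceil.\rceil$ transformation}

Let $\phi$ settle with $(D,E)$ and put $J=D+E$. As in virtual unrolling \cite{BC03,BHJ06}, each position of the loop stands for $J$ instants.

The \emph{cells} of a lasso are the pairs $(t,0)$ with $t<k$, and the pairs $(t,j)$ with $k\le t\le n$ and $0\le j<J$. The cell $(t,j)$ has \emph{position} $t$ and \emph{instant} $t+jl$. The cells thus enumerate the instants below $k+Jl$. Let $\nxt(x)$ be the cell of the following instant, except that $\nxt(n,J-1)=(k,D)$. A cell $(t,j)$ is \emph{cyclic} if $t\ge k$ and $j\ge D$. The cyclic cells form a cycle of length $El$ under $\nxt$.

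A \emph{table} gives each cell $x$ a \emph{record}. This consists of a set $M_x\subseteq\Sub(\phi)$ and, for each past atom $\alpha$, a state $q_x(\alpha)$ of its automaton. Put $M=\{(\psi,x)\mid\psi\in M_x\}$. Let $G$ be the game on pairs $(\psi,x)$ defined like the evaluation game, with $\nxt(x)$ in place of $t+1$. The priorities of its literals will play no role.

\begin{definition}
A table is \emph{valid} if it satisfies the following conditions.
\begin{description}
\item[(V1)] For every cell $x$ of position $t$, and for the literals that occur in $\phi$: $\top\in M_x$; $p\in M_x$ iff $p\in\sigma(t)$; and $\neg\alpha\in M_x$ iff $\alpha\notin M_x$. For $\alpha=K(\psi_1,\dots,\psi_r)$, the state $q_x(\alpha)$ is obtained by reading the truth values of $\psi_1\in M_x,\dots,\psi_r\in M_x$ from the state recorded at the preceding instant, or from the initial state at instant $0$. Moreover $\alpha\in M_x$ iff $q_x(\alpha)$ is accepting.
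\item[(V2)] For every game component $C$ and every non-cyclic cell $x$, the set $M$ is correct on $C\times\{x\}$.
\item[(V3)] For every game component $C$, the set $M$ is correct on $U_C=C\times\{x\mid x\text{ is cyclic}\}$.
\end{description}
\end{definition}

The game in (V2) has $|C|+2$ vertices, and we regard it as a layered game with one layer. The game $G[U_C,M]$ in (V3) has edges from position $n$ back to position $k$. We turn it into a $(2E|C|+2)$-layered game $H_C$ as follows.

Each layer contains two sinks and, for $\psi\in C$ and $D\le j<J$, a \emph{main} vertex and a \emph{return} vertex named $(\psi,j)$. In a layer $t<k$, every vertex just has a self-loop, owner $0$ and priority $0$. In a layer $t\ge k$, the main vertex $(\psi,j)$ is the vertex $(\psi,(t,j))$ of $G[U_C,M]$, and its edges to sinks use the sinks of layer $t$. An edge that wraps around from position $n$ to $(\psi,(k,j))$ is redirected to the return vertex $(\psi,j)$ of layer $n$. Return vertices have owner $0$, priority $0$ and one successor. If $t>k$ this is the return vertex of the same name in layer $t-1$, and if $t=k$ it is the main vertex of the same name in layer $k$. We have only replaced edges by finite paths of priority $0$, so the main vertices of the layers $t\ge k$ keep their winners.

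\begin{definition}\label{def:trans}
The schema $\lceil\phi\rceil$ is given by Proposition~\ref{prop:circuit} for the following circuit. The register at position $t$ contains:
\begin{enumerate}
\item[(a)] a bit equal to $1$, and the value of $\pfx_t$;
\item[(b)] the records of the cells $(t,j)$, $j<J$, with zeros for the cells that do not exist;
\item[(c)] a copy of field (b) of position $k$ if $t\ge k$, and zeros otherwise;
\item[(d)] for each game component $C$, the string $\gamma_t$ of Lemma~\ref{lem:local} for $H_C$.
\end{enumerate}
The scratch value contains the string of Lemma~\ref{lem:local} for each game of (V2) at position $t$, with zeros in the unused places. The circuit checks that all fields are well formed, that $\pfx$ describes a lasso, that (V1) holds, that all the tests $\mathrm{Ok}$ succeed, that the winners they provide agree with $M$ as required by (V2) and (V3), and that $\phi\in M_{(0,0)}$.
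\end{definition}

Each of these checks uses only the data of one position and the two neighbouring registers. Field (a) allows the circuit to recognise $t=0$ and $t=n$, to require $\neg\pfx_n$ and $\pfx_t\Rightarrow\pfx_{t-1}$ for $t>0$, and then to recognise $t<k$ and $t=k$. Field (c) is compared with field (b) at $t=k$, and with the preceding field (c) at $t>k$. For a cell $x$ at position $t$, the record of $\nxt(x)$ is found in the next register if $t<n$, and in field (c) if $t=n$. This suffices to build the games of (V2) and layer $t$ of $H_C$. It also suffices to check the automaton transition from $x$ to $\nxt(x)$, which (V1) requires for every cell except $(n,J-1)$.

\subsection{Soundness and completeness of $\lceil.\rceil$}

\begin{lemma}\label{lem:table}
Every lasso has exactly one valid table. In this table, $M_x=T_i$ for each cell $x$ of instant $i$.
\end{lemma}

\begin{proof}
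Consider the table given by $T$ and by the actual runs of the automata. It satisfies (V1) by Theorem~\ref{thm:eval}. It satisfies (V2) because $T$ is correct on $C\times\{i\}$ in the evaluation game. For (V3), recall that $T$ is correct on $C\times[k+Dl,\infty)$ and is $El$-periodic from $k+Dl$. Identifying instants modulo $El$ therefore maps the corresponding infinite game onto $G[U_C,M]$. This map preserves owners and priorities, and sends the successors of a vertex onto the successors of its image. So it preserves winners.

Uniqueness follows by induction on components. For a literal, (V1) determines its values and states from the lower components, one instant after the other. Let $C$ be a game component. All edges leaving $U_C$ lead to lower components, so (V3) determines $M$ on $U_C$. For a non-cyclic cell $x$, the edges leaving $C\times\{x\}$ lead to lower components or to the following instant. So (V2) determines the remaining values by backward induction on instants.\qed
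\end{proof}

Note that (V1) does not compare automaton states across the step from $(n,J-1)$ to $(k,D)$. This is essential, since Proposition~\ref{prop:settle} only makes the truth values periodic when no operator counts. The states may have a longer period.

\begin{proposition}\label{prop:trans}
If $\phi$ settles with $(D,E)$, then $\lceil\phi\rceil$ represents $\phi$ bijectively. It has size $(D+E)N(E\kappa)^{O(1)}$ and width $O(N(D+E\log(E\kappa)))$. It is computable in time polynomial in $N+D+E$.
\end{proposition}

\begin{proof}
Fix a lasso, and omit for the moment the check $\phi\in M_{(0,0)}$. The fields (b) of a run encode a table, and they determine the fields (c). For each table, Lemma~\ref{lem:local} gives exactly one choice of fields (d) and scratch values that passes the tests $\mathrm{Ok}$. This choice displays the true winners, so the remaining checks succeed iff the table is valid. By Lemma~\ref{lem:table} there is thus exactly one run. By Theorem~\ref{thm:eval}, it passes the omitted check iff the lasso satisfies $\phi$. Proposition~\ref{prop:circuit} gives the bijection.

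Fields (a) to (c) take $O(JN)$ bits. Field (d) takes $\sum_CO(E|C|\log(E\kappa))$ bits. This gives the width. Checking fields (a) to (c) and (V1) takes $O(JN)$ gates. The checks for a component $C$ concern only its members and their at most $2|C|$ successors. They take $J(|C|+2)^{O(1)}$ gates for (V2) and $(2E|C|+2)^{O(1)}$ gates for (V3). Summing over $C$ gives the size. All these circuits come from polynomial-time algorithms, so they can be built in polynomial time.\qed
\end{proof}

\subsection{Consequences}

Propositions~\ref{prop:settle} and~\ref{prop:trans} give our upper bounds.

\begin{theorem}\label{thm:upper}
Fix a finite set $\Ops$ of past operators. Let $\phi$ be a closed formula of $\muTL(\Ops)$ with size $N$, past depth $d$ and component size $\kappa$.
\begin{enumerate}
\item If no operator of $\Ops$ counts, one can compute in polynomial time an SPS of size $(d+1)N\kappa^{O(1)}$ and width $O(N(d+\log\kappa))$ that represents $\phi$ bijectively.
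\item In all cases, $\phi$ is represented bijectively by an SPS of size $2^{O(d)}N\kappa^{O(1)}$.
\end{enumerate}
\end{theorem}

The translation from SPS in Theorem~\ref{thm:acp} produces LTL formulae, which belong to $\muTL(\Ops)$. So both directions of that theorem hold for $\muTL(\Ops)$ when no operator counts, with polynomial size in place of linear size.

Bijectivity also lets us count models. Torfah and Zimmermann \cite{TZ14} proved that counting the lasso models of an LTL formula, of a length given in binary, is complete for \#PSPACE. This is the class of functions that count the accepting runs of a nondeterministic polynomial-space machine.

\begin{corollary}
If no operator of $\Ops$ counts, the same problem for closed formulae of $\muTL(\Ops)$ is \#PSPACE-complete.
\end{corollary}

\begin{proof}
Hardness is inherited from LTL. For membership, guess a lasso and a run of the circuit of Definition~\ref{def:trans} from left to right. Keep only the data of three positions and a binary counter. Each lasso model yields exactly one accepting computation, and there are no others.\qed
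\end{proof}

\section{Lower bounds}\label{sec:lower}

The results of this section apply to every SPS that represents the given formula, whether bijectively or not.

\subsection{Cutting and pasting models}

We adapt the fooling set method of communication complexity \cite{KN97}.

\begin{lemma}\label{lem:fool}
Let $I$ be a finite set, and let $\pi(x,y)$, for $x,y\in I$, be lassos with the same $k$ and $n$. Suppose that, for some $\tau\le n$, the letters before position $\tau$ depend only on $x$ and the other letters only on $y$. If $\pi(x,y)\models\phi$ holds exactly when $x=y$, then every SPS representing $\phi$ has width at least $\log|I|$.
\end{lemma}

\begin{proof}
Let $s$ represent $\phi$. For each $x$, choose a model $(\sigma_x,n)$ of $s$ that extends $\pi(x,x)$. Its \emph{signature} consists of the following truth values: those of $p_\tau,\dots,p_{\tau+o(p)-1}$ for each variable $p$; those of the propositions of $s$ with constant index; and, for each iteration, that of the conjunction of its instances for $i<\tau$. The length of the signature is the width of $s$.

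Suppose that $x$ and $y$ have the same signature. Let $\sigma$ agree with $\sigma_x$ before $\tau$ and with $\sigma_y$ from $\tau$ on. An instance of an iteration body with $i<\tau$ reads $p$ only at indices below $\tau+o(p)$, so it has the same value under $\sigma$ and $\sigma_x$. An instance with $i\ge\tau$ has the same value under $\sigma$ and $\sigma_y$. Since the signatures agree, each iteration has the same value under $\sigma$ and $\sigma_y$. So do the propositions $p_j$ and $p_{\nn+j}$ of $s$. Thus $(\sigma,n)$ is a model of $s$. It extends $\pi(x,y)$, whence $x=y$.\qed
\end{proof}

The next lemma turns the ability to distinguish rounds into a lower bound. For a closed formula $\sel$ and fresh variables $a,b,p^1,\dots,p^m$, put
\[
\mathrm{Cmp}_m(\sel)=\Gl\Bigl((a\wedge\sel)\Rightarrow\bigwedge_{j=1}^m\bigl(p^j\Leftrightarrow(\neg(b\wedge\sel)\Un(b\wedge\sel\wedge p^j))\bigr)\Bigr).
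\]
Its size is $O(|\Sub(\sel)|+m)$, and its past depth is that of $\sel$.

\begin{lemma}\label{lem:cmp}
Let $t_1<\dots<t_h<t'_1<\dots<t'_h$ be positions in the loop of a lasso. Suppose that in each round $\sel$ holds either at none of these positions, or at exactly two of them, $t_i$ and $t'_i$ for some $i$. Suppose also that every $i$ is selected in this way in some round. Then every SPS representing $\mathrm{Cmp}_m(\sel)$ has width at least $mh$.
\end{lemma}

\begin{proof}
For $x,y\in(\{0,1\}^m)^h$, extend the lasso as follows. Make $a$ true exactly at the $t_i$, and $b$ exactly at the $t'_i$. Give $(p^1,\dots,p^m)$ the value $x_i$ at $t_i$, the value $y_i$ at $t'_i$, and the value zero elsewhere. In a round that selects $i$, the formula compares $x_i$ with $y_i$. So it holds iff $x=y$. Apply Lemma~\ref{lem:fool} with $\tau=t'_1$.\qed
\end{proof}

\subsection{The width of $\lceil.\rceil$ is optimal}

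\begin{theorem}\label{thm:width}
There are constants $\kappa_0$ and $\delta>0$ with the following property. For all $\kappa_0\le\kappa\le N$ and $0\le d\le N$, there is a closed formula of $\muTL(\{\Ys,\mathrm S\})$, of size at most $N$, past depth at most $d$ and component size at most $\kappa$, such that every SPS representing it has width at least $\delta N(d+\log\kappa)$.
\end{theorem}

\begin{proof}
It suffices to prove the bound $\Omega(N\log\kappa)$ without past operators, and the bound $\Omega(Nd)$ in $\LTL(\{\Ys,\mathrm S\})$ when $d\ge2$.

\smallskip\noindent\emph{Fixpoints.}
We compare permutations, in the spirit of Michel's bound for B\"uchi complementation \cite{Mic88}. For $m\ge2$, consider the formula
\[
\psi_m=\mu Z.\Bigl(\fin\vee\Bigl(\Nx Z\wedge\bigwedge_{j=1}^m\bigl(\neg p^j\vee\Nx(\neg p^j\Un(p^j\wedge\Nx Z))\bigr)\Bigr)\Bigr),
\]
of size $O(m)$. The \emph{block} of a permutation $x$ of $\{1,\dots,m\}$ is the word $\{p^{x(1)}\}\cdots\{p^{x(m)}\}\{\fin\}$. Let $\pi(x,y)$ have an empty prefix, and let its loop be the block of $x$ followed by the block of $y$. Draw two arrows from each instant carrying some $p^j$: a \emph{step} to the next instant, and a \emph{jump} to the instant just after the next occurrence of $p^j$. As $\psi_m$ is a least fixpoint, it holds iff no infinite path of arrows starts at $0$.

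If $x=y$, each arrow increases the offset within a block, so all paths are finite. If $x\ne y$, there are $j,j'$ such that $p^j$ precedes $p^{j'}$ in the block of $x$ and follows it in the block of $y$. From $0$, take steps to $p^{j'}$, jump, take steps to $p^j$, jump, and repeat. This path is infinite. So $\pi(x,y)\models\psi_m$ iff $x=y$.

Now take the conjunction of $r$ copies of $\psi_m$ over disjoint variables, and superpose $r$ such lassos. Lemma~\ref{lem:fool}, with $\tau=m+1$, gives width at least $r\log(m!)$. Choose $r=\lfloor N/\kappa\rfloor$ and $m=\lfloor\kappa/c_1\rfloor$ for a large enough constant $c_1$. If $\kappa_0\ge2c_1$, the formula meets the size constraints and the bound is $\Omega(N\log\kappa)$.

\smallskip\noindent\emph{Past depth.}
Take the lasso with empty prefix and loop
\[
\{\#\}\,\{\ell^1\}\cdots\{\ell^h\}\,\{\ell^1\}\cdots\{\ell^h\}.
\]
Put $R_1=\top$ and $R_{i+1}=\top\Si(\#\wedge\Ys R_i)$. By induction, $R_i$ holds exactly in the rounds numbered $i$ or more. So
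\[
\sel=\bigvee_{i=1}^h(\ell^i\wedge R_i\wedge\neg R_{i+1})
\]
satisfies the hypothesis of Lemma~\ref{lem:cmp}, where $t_i,t'_i$ are the two positions of $\ell^i$. The formula $\mathrm{Cmp}_m(\sel)$ has size $O(m+h)$, past depth $2h$ and component size at most $5$, and it requires width $mh$. Choose $m=\lfloor N/c_2\rfloor$ and $h=\min(m,\lfloor d/2\rfloor)$ for a large enough constant $c_2$. If $\kappa_0\ge\max(5,c_2)$, this gives $\Omega(Nd)$.\qed
\end{proof}

In particular, LTL with \emph{yesterday} and \emph{since} requires sequential schemata of size $\Theta(N^2)$ in the worst case. For SPS, the quadratic cost of virtual unrolling cannot be avoided.

\subsection{Operators that count}

\begin{theorem}\label{thm:exp}
If $K$ counts, then for every $m\ge1$ there is a formula of $\LTL(\{K\})$ of size $O(m)$ such that every SPS representing it has width at least $2^m$.
\end{theorem}

\begin{proof}
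Let $K$ have arity $r$, let $u,v_0,v_1,\beta$ be as in Definition~\ref{def:count}, and put $h=2^m$. We use a lasso whose prefix has length $|u|$ and whose loop consists of $1+2h$ \emph{blocks} of length $|v_0|$. For $b\in\{0,1\}$, the variables $x^{b,1},\dots,x^{b,r}$ spell $u$ on the prefix and $v_b$ on every block. The variable $\fin$ holds exactly at the last position of each block. The variable $\#$ holds exactly on the first block of the loop.

Let $\chi$ be a formula whose value is constant on each block of the infinite interpretation, and call \emph{$\chi$-blocks} the blocks where it holds. Put
\[
\mathrm{Cnt}(\chi)=\neg\fin\Un\bigl(\fin\wedge K(\psi_1,\dots,\psi_r)\bigr),\qquad
\psi_i=(\chi\wedge x^{1,i})\vee(\neg\chi\wedge x^{0,i}).
\]
The operator $K$ reads $u$, and then $v_1$ on each $\chi$-block and $v_0$ on each other block. So $\mathrm{Cnt}(\chi)$ is constant on each block. Its value there is $\beta(i)$, where $i$ is the number of $\chi$-blocks up to and including that block.

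Define $\chi_0=\#$, $\zeta_j=\mathrm{Cnt}(\chi_j)$ and
\[
\chi_{j+1}=\chi_j\wedge\zeta_j\wedge\Bigl(\neg\fin\Un\bigl(\fin\wedge\Nx(\neg\chi_j\Un(\chi_j\wedge\neg\zeta_j))\bigr)\Bigr).
\]
Thus $\chi_{j+1}$ holds on those $\chi_j$-blocks where $\zeta_j$ is true and such that $\zeta_j$ is false on the next $\chi_j$-block. All these formulae are constant on blocks, and each level adds $O(1)$ subformulae. Every $\chi_j$-block is the first block of a round, so $\zeta_j$ is constant on each round.

A \emph{$j$-epoch} extends from the beginning of a $\chi_j$-block to just before the next one. It is a nonempty union of rounds. We show by induction on $j$ that there are infinitely many $j$-epochs, and that within each of them the vector $(\zeta_0,\dots,\zeta_{j-1})$ takes all $2^j$ values. This is clear for $j=0$. On the successive $j$-epochs, $\zeta_j$ has the constant values $\beta(1),\beta(2),\dots$ Since $\beta$ is periodic and nonconstant, the value $1$ is followed by the value $0$ infinitely often. So there are infinitely many $(j+1)$-epochs. Each begins with a $j$-epoch on which $\zeta_j$ is true. It also contains the next $j$-epoch, because $\zeta_j$, and hence $\chi_{j+1}$, is false there. This completes the induction.

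Let $t_1,\dots,t_h,t'_1,\dots,t'_h$ be the last positions of the $2h$ blocks of the loop other than the first. Give new variables $\ell^0,\dots,\ell^{m-1}$ the $i$-th vector of $\{0,1\}^m$ at both $t_i$ and $t'_i$, and make them false elsewhere. Then $\sel=\bigwedge_{j<m}(\ell^j\Leftrightarrow\zeta_j)$ selects exactly one $i$ in each round, and it selects every $i$ in some round. By Lemma~\ref{lem:cmp}, the formula $\mathrm{Cmp}_1(\sel)$ requires width $2^m$.\qed
\end{proof}

\subsection{Consequences}

Since width is at most size and $d,\kappa=O(N)$, Theorems~\ref{thm:upper} and~\ref{thm:exp} and Lemma~\ref{lem:mixed} give the classification.

\begin{theorem}
Let $\Ops$ be a finite set of past operators, and measure formulae by their number $N$ of distinct subformulae.
\begin{enumerate}
\item If no operator of $\Ops$ counts, the closed formulae of $\muTL(\Ops)$ have a bijective lasso-preserving translation into SPS that runs in polynomial time.
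\item Otherwise, the least size of a representing SPS is $2^{\Theta(N)}$ in the worst case. This holds for both $\LTL(\Ops)$ and $\muTL(\Ops)$, with or without bijectivity.
\end{enumerate}
Given automata for $\Ops$, it is decidable which case applies.
\end{theorem}

\section{Discussion}\label{sec:disc}

\emph{Closed arguments.} This restriction cannot be removed from the polynomial case. If $\Ys$ and $\mathrm S$ may be applied to formulae with free fixpoint variables, then $\mathrm{Odd}(\psi)$ is equivalent to
\[
\mu Z.\Bigl(\neg\psi\Si\Bigl(\psi\wedge\bigl(\neg\Ys(\top\Si\psi)\vee\Ys(\neg\psi\Si(\psi\wedge\Ys Z))\bigr)\Bigr)\Bigr).
\]
Indeed, the body says that $\psi$ has held exactly once, or that $Z$ held just before the last two occurrences of $\psi$. The equivalence follows by induction on time. This definition adds a constant number of subformulae, so the exponential bound of Theorem~\ref{thm:exp} applies.

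\smallskip\noindent\emph{Preserving lassos.} The exponential bound does not concern reductions that only preserve satisfiability. The run of the automaton of a past operator can be described with fresh variables, which reduces satisfiability for $\LTL(\Ops)$ to satisfiability for LTL. However, these variables need not repeat with the original loop, so the lassos change.

\smallskip\noindent\emph{Size of formulae.} The upper bounds remain true if $N$ is the number of symbols. So does the lower bound $\Omega(N\log\kappa)$. The two lower bounds involving past operators use sharing of subformulae, and we do not claim them for formulae written as trees.

\section{Conclusion and future work}\label{sec:concl}

The polynomial, bijective translation of LTL into sequential schemata extends to the whole linear-time $\mu$-calculus. It extends further to a finite set of regular past operators on closed formulae exactly when none of them counts, size being the number of distinct subformulae. With \emph{yesterday} and \emph{since}, the optimal worst-case width is $\Theta(N(d+\log\kappa))$.

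\emph{Future work.} We have not optimised the factor $\kappa^{O(1)}$ in the size of the schema. The classification for formulae written as trees remains to be found. It would also be interesting to determine the exact width for each set of operators that do not count, for instance for \emph{yesterday} alone.

\end{document}
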